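\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\def\x{\mathbf{x}}
\def\one{\mathbf{1}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\e{\varepsilon}
\def\sP{\mathsf{P}}
\def\sQ{\mathsf{Q}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cC{\mathcal{C}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Sim}{Sim}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Exact Learning Curves of Adaptive Regression\\ on All Pairs of Two Gaussian Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive regression learns a bilinear similarity from all pairs of examples by repeating a closed-form regression with updated targets. The pairs are strongly dependent, and we determine exactly how much they are worth. We assume independent Gaussian samples of queries and database examples, whose sizes exceed the dimension $d$ by constant factors, and labels generated by a bilinear similarity of diverging stable rank. As $d\to\infty$, we obtain the training loss and the ranking performance after any fixed number of iterations. In training, the pairs behave like the same number of independent observations. On new data, the dependence multiplies the estimation noise by one explicit factor. As the number of iterations then grows, a sharp threshold appears: on one side the loss vanishes geometrically, and on the other the limit solves a convex problem in three variables. For noiseless labels on all pairs, adaptive targets reach ranking error $\e$ with $O(d/\sqrt{\e})$ examples, whereas fixed targets need $\Theta(d/\e)$. No estimator recovers the true matrix within angle $\e$ from a smaller order of examples than $d/\sqrt\e$.
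\end{abstract}

\section{Introduction}

A retrieval system orders a database by similarity to a query, and the bilinear form $\x^\top M\x'$ is a standard model for that similarity~\cite{oasis}. It is trained on constraints that ask relevant pairs to score high and irrelevant pairs to score low. There are $d^2$ parameters, but $n$ examples supply about $n^2$ constraints. One may therefore hope that a number of examples proportional to $d$ is enough.

Qian et al.~\cite{qian} proposed adaptive regression to use all these constraints. Each iteration solves a matrix regression in closed form and then moves the targets so as to imitate the squared hinge loss. In their experiments, moving the targets improves retrieval, and they credit their advantage over stochastic methods to the use of every pair. Their analysis concerns regression onto a given target. It leaves open how well the learned similarity ranks new data, and how much is gained from the adaptive targets or from the additional pairs.

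Two difficulties stand in the way of an answer. First, every example occurs in a whole row or column of constraints, so the theory of regression with independent observations does not apply. Second, the labels and all later targets are nonlinear functions of the examples that form the design.

In this paper, we answer these questions for $n$ Gaussian queries and $n'$ independent Gaussian database examples. We assume $d/n\to\alpha\in(0,1)$, $d/n'\to\alpha'\in(0,1)$, and a true similarity of diverging stable rank. A constant feature is appended to every example. The contributions are the following.
\begin{itemize}
\item We derive the exact limit of every iterate (Theorem~\ref{thm:curve}). On the training pairs it depends on the sample sizes only through $\kappa=\alpha\alpha'$, the number of parameters per pair, and it coincides with the limit for independent observations. On new pairs the noise is larger by the factor
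\begin{equation}\label{eq:gamma}
\gamma=\sqrt{\frac{1-\alpha\alpha'}{(1-\alpha)(1-\alpha')}}.
\end{equation}
\item We locate a phase transition in these limits as the iterations continue (Theorem~\ref{thm:limit}). Above a threshold $\kappa_c$, the loss vanishes geometrically. Below it, a convex problem in three variables gives the final performance. If all pairs are labelled, that problem also gives the global minimum of the hinge objective.
\item For noiseless labels on all pairs and $n=n'$, we show that adaptive targets reduce the ranking error from order $d/n$ to order $(d/n)^2$. The latter order is optimal for the angle to the true matrix (Corollary~\ref{cor:gain}).
\end{itemize}

The main idea is that both entrywise products and the regression step preserve rank-one matrices. A polynomial version of the algorithm therefore splits into one computation on the queries and one on the database. This lets us replace the true similarity by one of large fixed rank, for which a central limit theorem recombines the two sides.

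\section{Related Work}

\subsection{Similarity Learning from Pairs}
Least squares with moving targets goes back to Ho and Kashyap~\cite{ho}. The generalization of pairwise methods is usually studied through $U$-statistics~\cite{clv,cao}. Livni and Mansour~\cite{livni} prove uniform convergence in terms of the VC dimension obtained by fixing one element of the pair, which is of order $d$ for the bilinear model. Vogel et al.~\cite{vogel} show that subsampling the pairs preserves a distribution-free rate of order $n^{-1/2}$, up to a logarithm, and Davy et al.~\cite{davy} study other sampling designs. These bounds cover far more distributions than our results. They do not determine the error of an algorithm when $n$ is proportional to $d$.

\subsection{Exact Asymptotics}
For independent Gaussian observations, exact errors of convex estimators are known~\cite{donoho,tah}. Our threshold $\kappa_c$ is the expression that Cand\`es and Sur~\cite{candes} found in that setting. Exact results for quadratic models, such as~\cite{maillard}, use of order $d^2$ independent examples. Barnfield et al.~\cite{barnfield} obtain sharp thresholds for storing prescribed associations with a bilinear score, which is a question about capacity.

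Universality theorems for structured designs~\cite{dudeja,wang} assume random sign symmetries and delocalized entries. Our design lacks that symmetry, and pairs that share an example give it atypically large correlations. For Kronecker products of Haar matrices, the limiting spectrum of a random submatrix is known to be that of a single Haar matrix~\cite{farrell,kunisky}. Theorem~\ref{thm:curve} is a counterpart for a nonlinear iteration whose labels depend on the design. To our knowledge, it is the first exact learning curve for a hinge method on all pairs of $\Theta(d)$ examples.

We borrow four techniques. They are the conditioning method for message passing~\cite{bolthausen,vamp}, polynomial approximation of iterations~\cite{blm,dudeja}, the contraction criterion for normal limits in Wiener chaos~\cite{np,pt}, and the correlation argument for fixed points~\cite{bolthausen,donoho}. Our limit space resembles the tree calculus of Jones and Pesenti~\cite{jones}.

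\section{Our Approach}

\subsection{Adaptive Regression on All Pairs}
Let $X\in\R^{d\times n}$ and $X'\in\R^{d\times n'}$ have the queries $\x_i$ and the database examples $\x'_j$ as columns. Put $A=[\one,X^\top]$ and $B=[\one,X'^\top]$. For $M\in\R^{(d+1)\times(d+1)}$, define
\[\Sim_M(\x,\x')=(1,\x^\top)\,M\,(1,\x'^\top)^\top .\]
A pair has label $y_{ij}=1$ if it is relevant, $-1$ if it is irrelevant, and $0$ if it is unlabelled. The target for a pair with score $z$ is
\[\clip(z,1)=\max\{z,1\},\qquad \clip(z,-1)=\min\{z,-1\},\qquad \clip(z,0)=z.\]
Any other thresholds $\delta_1>\delta_2$ reduce to $\pm1$ by shifting and scaling the scores. The hinge is $\ell(z,y)=|\clip(z,y)-z|$, and the training loss is
\[L(M)=\frac1{nn'}\sum_{i,j}\ell\big(\Sim_M(\x_i,\x'_j),y_{ij}\big)^2 .\]

Alg.~\ref{alg:1} is the method of~\cite{qian} for two samples, with a constant feature and a start midway between the thresholds. Its first iterate $M_1$ is the regression onto the fixed target $(y_{ij})$.

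\begin{algorithm}[h]
\caption{Adaptive Regression on All Pairs}\label{alg:1}
\begin{algorithmic}[1]
\STATE Set $M_0=0$
\FOR{$k=0,1,2,\dots$}
\STATE $\hat Y_k=\clip(AM_kB^\top,y)$, entry by entry
\STATE $M_{k+1}=A^\dagger \hat Y_k(B^\dagger)^\top$, which minimizes $\|AMB^\top-\hat Y_k\|_F$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{asm}\label{asm}
The vectors $\x_i,\x'_j$ are independent $N(0,I_d)$. As $d\to\infty$, we have $d/n\to\alpha\in(0,1)$ and $d/n'\to\alpha'\in(0,1)$. The labels are
\[y_{ij}=\varphi(s_{ij},\xi_{ij}),\qquad s_{ij}=\x_i^\top M_*\x'_j .\]
The $\xi_{ij}$ are $N(0,1)$, independent of each other and of the examples. The function $\varphi:\R^2\to\{-1,0,1\}$ is fixed and continuous almost everywhere. The deterministic matrix $M_*\in\R^{d\times d}$ satisfies $\|M_*\|_F=1$ and $\|M_*\|_2\to0$.
\end{asm}

The function $\varphi$ can express a relevance threshold, logistic noise, label flips and randomly missing labels. The stable rank $1/\|M_*\|_2^2$ may diverge arbitrarily slowly. The scores produced by Alg.~\ref{alg:1} are invariant under invertible affine changes of the features. Thus all nondegenerate Gaussian distributions are covered, with $M_*$ acting on the standardized features.

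\subsection{Dependence Challenge}
We describe the limit by a recursion on scalar random variables. For a random variable, $\|\cdot\|$ denotes the $L^2$ norm. Let $S,\xi,G$ be independent $N(0,1)$, and put
\[y=\varphi(S,\xi),\qquad \kappa=\alpha\alpha',\qquad \omega=\sqrt{\kappa(1-\kappa)},\qquad Z_0=0.\]
At step $k\ge0$, write
\begin{equation}\label{eq:se1}
\clip(Z_k,y)=b+\rho S+\sum_{j<k}\lambda_jG_j+U_k,
\end{equation}
with coefficients chosen so that $U_k$ is orthogonal to $1,S,G_0,\dots,G_{k-1}$. Introduce $G_k$ so that $(G_0,\dots,G_k)$ is centered Gaussian, independent of $(S,\xi)$, with $\E G_iG_j=\E U_iU_j$. Then set
\begin{equation}\label{eq:se2}
Z_{k+1}=b+\rho S+\sum_{j<k}\lambda_j\big(\omega U_j+(1-\kappa)G_j\big)+\kappa U_k+\omega G_k .
\end{equation}
The quantities of interest are
\[b_k=\E Z_k,\qquad \rho_k=\E Z_kS,\qquad \tau_k=\frac{\|Z_k-b_k-\rho_kS\|}{\sqrt{1-\kappa}},\qquad L_k=\|\ell(Z_k,y)\|^2 .\]
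Let $\bar M_k$ be the lower right $d\times d$ block of $M_k$, and let $E_0=\diag(1,0,\dots,0)$.

\begin{thm}\label{thm:curve}
Under Assumption~\ref{asm}, the following hold in probability for every fixed $k$.
\begin{enumerate}
\item[(a)] The empirical distribution of $(s_{ij},y_{ij},\Sim_{M_k}(\x_i,\x'_j))$ converges weakly to the law of $(S,y,Z_k)$, and $L(M_k)\to L_k$.
\item[(b)] With $\gamma$ as in (\ref{eq:gamma}),
\[\langle\bar M_k,M_*\rangle\to\rho_k,\qquad \|\bar M_k\|_F^2\to\rho_k^2+\gamma^2\tau_k^2,\qquad \|M_k-b_kE_0\|_2\to0 .\]
\item[(c)] Let $\x,\x'$ be new independent examples. Given the training data and the query $\x$, the law of $(\x^\top M_*\x',\Sim_{M_k}(\x,\x'))$ converges weakly to that of $(S,\ b_k+\rho_kS+\gamma\tau_kG)$.
\end{enumerate}
\end{thm}

\paragraph{Remark 1} When $(\rho_k,\tau_k)\neq0$, define $\vartheta_k\in[0,\pi]$ by $\cos\vartheta_k=\rho_k/(\rho_k^2+\gamma^2\tau_k^2)^{1/2}$. By (b), this is the limiting angle between $\bar M_k$ and $M_*$. By (c), the probability that the learned and true similarities order two new examples differently for a new query tends to $\vartheta_k/\pi$. We call this the ranking error.

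\paragraph{Remark 2} Suppose the same algorithm is run for ordinary linear classification, with $N$ independent Gaussian observations in dimension $\kappa N$. Lemma~\ref{lem:one} below and the same approximation argument give the recursion (\ref{eq:se1})--(\ref{eq:se2}) again, with $\gamma$ replaced by $1$. Hence $\gamma$ is the entire cost of reusing the examples. For $n=n'=6d$ it is $\sqrt{7/5}\approx1.18$.

\subsection{Convergence Challenge}
We now let $k\to\infty$ in the limits of Theorem~\ref{thm:curve}. With $[z]_-=\max\{-z,0\}$, define
\[\kappa_c=\inf_{b,\rho}\E\,[y(b+\rho S+G)]_-^2,\qquad \Psi(b,\rho,\tau)=\|\ell(b+\rho S+\tau G,y)\|-\tau\sqrt\kappa .\]
The function $\Psi$ is convex on $\R^2\times[0,\infty)$.

\begin{thm}\label{thm:limit}
Under Assumption~\ref{asm}, the following hold with constants $c,C>0$ that depend only on $\alpha,\alpha',\varphi$.
\begin{enumerate}
\item[(a)] If $\kappa>\kappa_c$, then $L_k\le(1-c)^k$, and $(b_k,\rho_k,\tau_k)$ converges to a point at which $\Psi\le0$.
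\item[(b)] If $\kappa<\kappa_c$, then $\Psi$ has a unique minimizer, and its minimum $\Psi_*$ is positive. The triple $(b_k,\rho_k,\tau_k)$ converges to that minimizer, and $0\le L_k-\Psi_*^2\le C/k$.
\item[(c)] If $\kappa<\kappa_c$ and all pairs are labelled, then $\min_ML(M)\to\Psi_*^2$ in probability. Moreover, with probability tending to one, $L(M_k)-\min_ML(M)\le C/k$ for all $k\ge1$ simultaneously.
\end{enumerate}
\end{thm}

\paragraph{Remark 3} Keeping each label independently with probability $q$ multiplies $\kappa_c$ by $q$ and the first term of $\Psi$ by $\sqrt q$. Below the new threshold, the minimizer is therefore that of the original problem with $\kappa$ replaced by $\kappa/q$. This measures what is lost by sampling pairs.

\subsection{Fixed and Adaptive Targets}

\begin{cor}\label{cor:gain}
Under Assumption~\ref{asm}, let $n=n'$ and $y_{ij}=\mathrm{sign}(s_{ij}-t)$ for a fixed $t\in\R$. There are constants $c_t,C_t>0$, depending only on $t$, such that:
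\begin{enumerate}
\item[(a)] Fixed targets give $\tan\vartheta_1=C_t\,\alpha/(1-\alpha)$.
\item[(b)] If $\alpha^2<c_t$, adaptive targets give $\lim_k\vartheta_k\le\gamma\alpha^2/c_t$.
\item[(c)] If $M_*$ is drawn uniformly from the Frobenius unit sphere, then every estimator of $M_*$ makes an angle of at least $\alpha^2/3$ with it, with probability tending to one.
\end{enumerate}
\end{cor}

Thus adaptive targets reach error $\e$ from $O_t(d/\sqrt\e)$ examples, in a number of iterations independent of $d$, while fixed targets require $\Theta_t(d/\e)$ examples. The matrix in (c) satisfies $\|M_*\|_2\to0$ in probability, so (b) applies to it and has the optimal order.

\begin{proof}
(a) Here $\clip(Z_0,y)=y$. Hence $\rho_1=\E yS>0$, $U_0=y-\E y-\rho_1S\ne0$, and $(1-\kappa)\tau_1^2=\kappa\|U_0\|^2$. The claim follows with $C_t=\|U_0\|/\rho_1$.

(b) Taking $(b,\rho)=\lambda(-t,1)$ with $\lambda\to\infty$ shows that $\kappa_c=0$. By Theorem~\ref{thm:limit}(a), the limiting triple $(b,\rho,\tau)$ has $\Psi\le0$. We have $\tau>0$, because $y(b+\rho S)\ge1$ cannot hold on both sides of $S=t$. Put $\varrho=\rho/\tau$ and $\beta=(b+\rho t)/\tau$. Since $\ell(z,y)\ge[yz]_-$,
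\[\kappa\ge\E\big[y(\beta+\varrho(S-t)+G)\big]_-^2 .\]
Restrict $S$ to a side of $t$ on which $y\beta\le0$, and to $|S-t|\le1/\max\{1,\varrho\}$. There $y(\beta+\varrho(S-t))\le1$, so
\[\kappa\ge \frac{c_t}{\max\{1,\varrho\}},\qquad c_t=\frac{e^{-(|t|+1)^2/2}}{\sqrt{2\pi}}\ \E[1+G]_-^2 .\]
If $\kappa=\alpha^2<c_t$, then $\varrho\ge c_t/\alpha^2$. The limiting angle is $\arctan(\gamma/\varrho)$.

(c) We use a counting argument in the manner of Long~\cite{long}. Put $D=d^2$ and $N=n^2$, and condition on the examples and on any randomness of the estimator. The labels record a cell of an arrangement of $N$ hyperplanes in $\R^D$, so they take at most $(eN/D)^D$ values. Each value determines one estimate. A spherical cap of angle $\vartheta\le\pi/2$ has measure at most $(\sin\vartheta)^{D-1}$. The probability of an angle below $\alpha^2/3$ is therefore at most $(eN/D)^D(\alpha^2/3)^{D-1}\to0$.
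\end{proof}

\section{Theoretical Analysis}

We write $\av(\cdot)$ for the average of the entries of a vector or matrix, and $\|F\|_{\av}=\|F\|_F/\sqrt{nn'}$. Put
\[P=AA^\dagger,\qquad P'=BB^\dagger,\qquad \Pi F=PFP',\qquad M(F)=A^\dagger F(B^\dagger)^\top .\]
The score matrices $\hat Z_k=AM_kB^\top$ satisfy $\hat Z_{k+1}=\Pi\clip(\hat Z_k,y)$ and $M_k=M(\hat Z_k)$.

A random rotation turns $A$ into a Gaussian matrix whose first column is rescaled by $1+o(1)$. Hence, with probability tending to one, its singular values lie between two positive multiples of $\sqrt n$. The same holds for $B$, and on this event
\begin{equation}\label{eq:lip}
\|M(F)\|_F\le C\|F\|_{\av}\quad\text{for all }F.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:curve}}
We first construct a space in which the regression step has a limit. We then state three lemmas and deduce the theorem from them.

\paragraph{The limit space.} Start with independent standard normal \emph{generators} $g_1,\dots,g_r,h_1,\dots,h_r$. A \emph{seed} is either some $h_\nu$ or a normalized Hermite monomial of degree at least two in the generators. For each seed $u$, add a new independent standard normal generator $Ju$. This creates new seeds, and we repeat the construction for countably many rounds.

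Let $\cH_r$ be the $L^2$ space of all generators, and let $\cK$ be the closed span of the seeds. The variables $1,g_\mu,u,Ju$ form the Hermite basis, so
\[\cH_r=\spn(1,g_1,\dots,g_r)\oplus\cK\oplus J\cK .\]
Here $J$ is extended to a linear isometry. The elements of $J\cK$ are jointly Gaussian and independent of all $g_\mu,h_\nu$. Define the orthogonal projection $\sP_\alpha$ to be the identity on the first summand and, for $u\in\cK$,
\begin{equation}\label{eq:P}
\sP_\alpha u=\alpha u+\sqrt{\alpha(1-\alpha)}\,Ju,\qquad \sP_\alpha Ju=\sqrt{\alpha(1-\alpha)}\,u+(1-\alpha)Ju .
\end{equation}
Let $\sQ_\alpha$ be the identity on the first summand and $\sP_\alpha/(1-\alpha)$ on $\cK\oplus J\cK$.

In $\cH_1$ we write $S=g_1$ and $\xi=h_1$. The recursion (\ref{eq:se1})--(\ref{eq:se2}) is then realized by
\begin{equation}\label{eq:abs}
Z_{k+1}=\sP_\kappa\clip(Z_k,y),\qquad G_k=JU_k .
\end{equation}
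Indeed, $U_k$ is a function of $(S,\xi,G_0,\dots,G_{k-1})$. An element of $J\cK$ orthogonal to these $G_j$ is independent of that vector. So $U_k\in\cK$, and (\ref{eq:P}) gives (\ref{eq:se2}).

\paragraph{Words.} A \emph{word} is a formula built from $1$ and some variables by multiplication and by one operation called projection. An occurrence of a variable is a \emph{leaf}.

A \emph{vector word} has variables $g_\mu,h_\nu$. Its value $w\in\cH_r$ is computed with $\sP_\alpha$. Its value $\hat w\in\R^n$ is computed with entrywise products and $P$. For this purpose $\hat g_\mu$ is the $\mu$-th column of $X^\top$, and the $\hat h_\nu$ are new independent $N(0,I_n)$ vectors.

\begin{lem}\label{lem:one}
Fix $r$. For linear combinations $v,w$ of vector words, and in $L^p$ for every $p<\infty$,
\[\av(\hat w)\to\E w,\qquad (A^\dagger\hat v)^\top(A^\dagger\hat w)\to\E[v\,\sQ_\alpha w].\]
\end{lem}

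A \emph{matrix word} has variables $S,\xi$. A linear combination of matrix words can be evaluated in three ways.
\begin{itemize}
\item The matrix $\hat F\in\R^{n\times n'}$ uses $\hat S=(s_{ij})$, $\hat\xi=(\xi_{ij})$, entrywise products and $\Pi$.
\item The variable $F\in\cH_1$ uses $S,\xi$ and $\sP_\kappa$.
\item The variable $F^{(r)}\in\cH_r\otimes\cH'_r$, where primes denote an independent copy, uses
\[S^{(r)}=r^{-1/2}\sum_{\mu\le r}g_\mu\otimes g'_\mu,\qquad \xi^{(r)}=r^{-1/2}\sum_{\nu\le r}h_\nu\otimes h'_\nu,\qquad \Pi_r=\sP_\alpha\otimes\sP_{\alpha'} .\]
\end{itemize}
With $M=M(\hat F)$, define
\[T_1(\hat F)=\av(\hat F),\qquad T_2(\hat F)=\tr(MM^\top),\qquad T_4(\hat F)=\tr\big((MM^\top)^2\big).\]
Let $T_1(F^{(r)})=\E F^{(r)}$. Define $T_2(F^{(r)})$ and $T_4(F^{(r)})$ by the same traces with $M=\sQ_\alpha^{1/2}F^{(r)}\sQ_{\alpha'}^{1/2}$, reading $F^{(r)}$ as a Hilbert--Schmidt operator.

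\begin{lem}\label{lem:swap}
For $l\in\{1,2,4\}$, the limit $\lim_{r\to\infty}T_l(F^{(r)})$ exists, and $T_l(\hat F)$ converges to it in $L^2$ as $d\to\infty$.
\end{lem}

\begin{lem}\label{lem:clt}
Let $b=\E F$ and $\rho=\E FS$. As $r\to\infty$,
\[T_1(F^{(r)})\to b,\qquad T_2(F^{(r)})\to b^2+\rho^2+\frac{\|\sP_\kappa F-b-\rho S\|^2}{(1-\alpha)(1-\alpha')},\qquad T_4(F^{(r)}-b)\to0 .\]
\end{lem}

\paragraph{From words to the algorithm.} Since $Ju=(\sP_\kappa u-\kappa u)/\omega$, every generator of $\cH_1$ is, by induction, the value of a linear combination of matrix words. Fix one such combination for each generator, representing $S$ and $\xi$ by themselves.

Let $\Gamma$ be a finite list of generators that includes $S$ and $\xi$. By Lemmas~\ref{lem:swap} and~\ref{lem:clt}, all empirical moments of the entries of $\hat\Gamma$ converge in probability to standard Gaussian moments. Therefore
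\begin{equation}\label{eq:weak}
\av f(\hat\Gamma)\to\E f(\Gamma)
\end{equation}
in probability whenever $f$ has polynomial growth and is continuous almost everywhere. If $q$ is a polynomial in the generators, then so is $p=\sP_\kappa q$. Applying the two lemmas to the square of the difference gives
\begin{equation}\label{eq:comm}
\|\Pi\hat q-\hat p\|_{\av}\to0 .
\end{equation}

We claim that for every $k$ and $\e>0$ there is a polynomial $p$ in the generators such that $\|p-Z_k\|\le\e$ and, with probability tending to one, $\|\hat p-\hat Z_k\|_{\av}\le\e$. For $k=0$ take $p=0$. Given $p$ for step $k$, the density of polynomials in Gaussian $L^2$ provides $q$ with $\|q-\clip(p,y)\|<\e$. By (\ref{eq:weak}), the corresponding matrices obey the same bound with probability tending to one. Clipping and projection are nonexpansive. So (\ref{eq:abs}) and (\ref{eq:comm}) show that $\sP_\kappa q$ serves at step $k+1$ with error $3\e$. This proves the claim, and (a) follows from (\ref{eq:weak}).

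By the claim and (\ref{eq:lip}), the limits in Lemmas~\ref{lem:swap} and~\ref{lem:clt} extend to $\hat Z_k$ and to $\hat Z_k+\hat S$. Since $\sP_\kappa Z_k=Z_k$, we obtain
\[\|M_k\|_F^2\to b_k^2+\rho_k^2+\gamma^2\tau_k^2 .\]
Polarization with $M(\hat S)=\diag(0,M_*)$ gives $\langle\bar M_k,M_*\rangle\to\rho_k$. Since $M(\one\one^\top)=E_0$, the limit of $T_4$ gives $\|M_k-b_kE_0\|_2\to0$. In particular, the first row and column of $M_k-b_kE_0$ vanish in norm. This proves (b).

For (c), the two scores are jointly Gaussian given $\x$ and the training data. Their means tend to $0$ and $b_k$. Up to $o(1)$, their covariances are $\x^\top N_1N_2^\top\x$ with $N_1,N_2\in\{M_*,\bar M_k\}$. Each such form has mean $\langle N_1,N_2\rangle$ and variance at most $2\|N_1\|_2^2\|N_2\|_F^2\to0$. So (c) follows from (b). \qed

\subsection{Proof of Lemma~\ref{lem:one}}
Say that a sequence converges \emph{rapidly} if every fixed deviation from its limit has probability $O(n^{-D})$ for every $D$. Continuous functions preserve this property. Averages of a fixed polynomial over independent Gaussian samples have it.

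Let $A_0=[\one,\hat g_1,\dots,\hat g_r]$. Condition on $A_0$ and the $\hat h_\nu$, and let $V$ be the range of $A_0$. Then $P$ is known on $V$ and is a uniformly random projection of rank $d-r$ on $V^\perp$.

We enlarge $V$ by processing seeds one at a time. Let $u$ be a new seed whose generators already have vectors, and let $\hat u$ be its entrywise evaluation on these vectors. Let $e$ be the normalized component of $\hat u$ orthogonal to $V$. By rotation invariance,
\[Pe=\beta e+\sqrt{\beta(1-\beta)}\,e',\]
where $e'$ is a uniform unit vector orthogonal to $V$ and $e$. The independent variable $\beta$ has a beta law with parameters $d/2+O(1)$ and $(n-d)/2+O(1)$, so $\beta\to\alpha$ rapidly.

Using auxiliary randomness, write $e'$ as the normalized projection of a vector that is $N(0,I_n)$ given the past. Assign that vector to the generator $Ju$. Since $P^2=P$, we have $Pe'=\sqrt{\beta(1-\beta)}\,e+(1-\beta)e'$. Thus $V+\spn(e,e')$ is invariant, and $P$ is again conditionally uniform on its orthogonal complement. We take this space as the new $V$.

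The generator vectors are independent standard Gaussian vectors. After any fixed number of steps, $V$ is spanned by the evaluations of the orthonormal polynomials $1,g_\mu,u_1,Ju_1,u_2,Ju_2,\dots$. These evaluations are almost surely linearly independent for large $n$, and their Gram matrix divided by $n$ converges rapidly to the identity. Their Gram--Schmidt basis consists of a basis for the range of $A_0$, followed by the successive $e,e'$. So the matrix of $P$ on these evaluations converges rapidly to the matrix of $\sP_\alpha$.

By induction on the word, $\hat w$ is exactly a linear combination of the evaluations of a fixed finite set of Hermite monomials, and its coefficients converge rapidly to those of $w$. For a product, expand again in Hermite monomials. For a projection, first process all seeds that occur in its argument, which then lies in $V$. It follows that $\av(\hat w)\to\E w$ rapidly.

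For the second limit, write $A=[A_0,A_1]$ and $P_0=A_0A_0^\dagger$. Put $z=(P-P_0)\hat w$ and $\zeta=((I-P_0)A_1)^\dagger z$. Then
\[A^\dagger\hat w=\big(A_0^\dagger\hat w-A_0^\dagger A_1\zeta,\ \zeta\big).\]
By the first limit, $A_0^\dagger\hat w$ converges rapidly to the coordinates of the projection $w_0$ of $w$ on $\spn(1,g_1,\dots,g_r)$. Likewise $\|z\|_2^2/n\to\|\sP_\alpha w-w_0\|^2$ rapidly.

The vector $z$ is determined by $A_0$, $P$ and the $\hat h_\nu$. Given these, $(I-P_0)A_1$ has a Wishart Gram matrix, and its law is invariant under rotations of its range. Hence $\|\zeta\|_2^2$ has the law of $\|z\|_2^2/\chi^2_{n-d}$. Given $A_0$, the matrix $P_0A_1$ is independent of $\zeta$. So $A_0^\dagger A_1\zeta$ is conditionally $N(0,\|\zeta\|_2^2(A_0^\top A_0)^{-1})$ and converges rapidly to zero. Therefore, rapidly,
\[\|A^\dagger\hat w\|_2^2\to\|w_0\|^2+\frac{\|\sP_\alpha w-w_0\|^2}{1-\alpha}=\E[w\,\sQ_\alpha w].\]
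Polarization gives the statement for $v$ and $w$.

Finally, every moment of $\|\hat w\|_2$ grows at most polynomially in $n$, because the Euclidean norm is submultiplicative for entrywise products and $\|P\|_2=1$. The same is true of $\|A^\dagger\|_F^2$ for large $n$. Indeed, it is the sum of the inverse squared distances from each column of $A$ to the span of the others, and these squared distances have laws $\chi^2_{n-d}$ and $n\,\mathrm{Beta}(\frac{n-d}2,\frac d2)$. By Cauchy--Schwarz, rapid convergence now implies convergence in every $L^p$. \qed

\subsection{Proof of Lemma~\ref{lem:swap}}
Rotating the two feature spaces separately, we may assume $M_*=\diag(m_\mu)$. Then
\[\hat S=\sum_\mu m_\mu\,\hat g_\mu\hat g_\mu'^{\top},\qquad \sum_\mu m_\mu^2=1,\qquad \max_\mu|m_\mu|\to0.\]
Replace $\hat\xi$ temporarily by $R^{-1/2}\sum_{\nu\le R}\hat h_\nu\hat h_\nu'^{\top}$. For fixed dimensions, the mixed moments of its entries converge to those of $\hat\xi$ as $R\to\infty$. We take this limit before $d\to\infty$.

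With $\circ$ denoting the entrywise product, we have
\[(uu'^\top)\circ(vv'^\top)=(u\circ v)(u'\circ v')^\top,\qquad \Pi(uu'^\top)=(Pu)(P'u')^\top,\]
and $M(uu'^\top)=(A^\dagger u)(B^\dagger u')^\top$. Let $T$ be either $T_l$ or $T_l^2$, and expand every leaf into its rank-one terms. Then $T(\hat F)$ is a fixed linear combination of sums
\begin{equation}\label{eq:expand}
\sum_{\mathbf i}m(\mathbf i)\,\Lambda(\mathbf i)\,\Lambda'(\mathbf i).
\end{equation}
Here $\mathbf i$ assigns an index $\mu$ to each $S$-leaf and an index $\nu$ to each $\xi$-leaf, and $m(\mathbf i)$ is the product of the corresponding weights $m_\mu$ and $R^{-1/2}$. The factor $\Lambda(\mathbf i)$ is a product of the statistics in Lemma~\ref{lem:one}, and it is linear in each leaf. The factor $\Lambda'(\mathbf i)$ is the corresponding product on the database side. It is independent of $\Lambda(\mathbf i)$.

Let $\pi$ be the partition of the leaves that records which leaves of the same kind have equal indices. Permuting features or changing their signs preserves both $P$ and $(A^\dagger)^\top A^\dagger$. So $\E\Lambda(\mathbf i)=e_d(\pi)$ depends only on $\pi$. If $\pi$ has a singleton block, changing the sign of that feature or noise vector shows that $e_d(\pi)=0$ exactly. By Lemma~\ref{lem:one}, each $e_d(\pi)$ has a limit $e(\pi)$. The same holds on the database side, with limit $e'(\pi)$.

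It remains to sum $m(\mathbf i)$ over the assignments with a given partition that has no singletons. For $j\ge3$ we have $\sum_\mu|m_\mu|^j\le\max_\mu|m_\mu|\to0$, and similarly for the noise weights. So the sum tends to zero if some block has size at least three. If all blocks are pairs, it tends to one, because requiring distinct indices changes it by $O(\sum_\mu m_\mu^4+1/R)$. The expectation of (\ref{eq:expand}) therefore tends to
\[\sum_{\pi\text{ a pairing}}e(\pi)e'(\pi).\]

The same expansion applies to $T(F^{(r)})$, with all weights equal to $r^{-1/2}$. By Lemma~\ref{lem:one}, its two factors are exactly $e(\pi)$ and $e'(\pi)$. It has the same limit as $r\to\infty$. Thus $\lim_d\E T(\hat F)=\lim_rT(F^{(r)})$ for both $T=T_l$ and $T=T_l^2$. Since $T_l(F^{(r)})$ is deterministic, the variance of $T_l(\hat F)$ tends to zero. \qed

\subsection{Proof of Lemma~\ref{lem:clt}}
Let $\cG,\cG'$ be the closed spans of the generators of $\cH_r,\cH'_r$. Let $I_p$ be the linear map that sends a tensor product of $p$ Gaussian variables to their Wick product. Its norm is $\sqrt{p!}$. For $f\in\cG^{\otimes p}\otimes\cG'^{\otimes q}$, put $I(f)=(I_p\otimes I_q)f$. We say that $f$ has $p$ left slots and $q$ right slots.

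We use two standard facts~\cite{janson}. First, $I(f)I(f')$ is the sum, over all partial matchings between the slots of $f$ and those of $f'$, of $I$ applied to the corresponding contraction. Second, on Gaussian polynomials of bounded degree, all $L^p$ norms with $2\le p<\infty$ are equivalent, with constants independent of the dimension.

All polynomials below have degree bounded independently of $r$. To check this for words, give $g_\mu,h_\nu$ weight one, give $Ju$ the weight of $u$, and add weights within a monomial. Projection does not raise weight, so the degree of a vector word is at most its number of leaves. Below, $o(1)$ means convergence to zero in $L^2$ as $r\to\infty$, and hence in every $L^p$.

\paragraph{Flat variables.} Call a bounded sequence of tensors with fixed $p,q\ge1$ \emph{flat} if, for every division of its slots into two nonempty groups, the resulting operator has operator norm tending to zero. A \emph{flat variable} is a sum of a fixed number of terms $I(f)$ with $f$ flat. Both $S^{(r)}$ and $\xi^{(r)}$ are flat. For $W_j=I(f_j)$, define
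\[[W_1,\dots,W_m]=I(f_1\otimes\dots\otimes f_m),\]
and extend this bracket multilinearly. The empty bracket is $1$. For flat variables we claim that
\begin{equation}\label{eq:wick}
W\,[W_1,\dots,W_m]=[W,W_1,\dots,W_m]+\sum_{j}\E[WW_j]\;[W_i:i\ne j]+o(1).
\end{equation}
It suffices to take $W=I(f)$ and $W_j=I(f_j)$. The empty matching gives the first term. Any other matching joins $f$ to some $f_j$. If either tensor has a slot that is not joined to the other, flatness makes their contraction vanish in norm. By Cauchy--Schwarz, further contractions with the remaining factors preserve this. The matchings that join $f$ and $f_j$ completely give the $j$-th term of the sum. This proves (\ref{eq:wick}), which is the recursion that Wick products of Gaussian variables satisfy exactly.

\paragraph{Projection creates flat variables.} Let $U$ be $\xi^{(r)}$ or a bracket of $m\ge2$ flat variables. Each term of such a bracket has degree at least two on both sides. So in both cases $U\in\cK\otimes\cK'$. We claim that $(J\otimes \mathrm{id})U$, $(\mathrm{id}\otimes J')U$ and $(J\otimes J')U$ are flat.

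Consider a term $I(f)$ with $f=f_1\otimes\dots\otimes f_m$, where $m=1$ for $\xi^{(r)}$. Divide its slots so that one group is a nonempty set of right slots. The operator norm is the product of the corresponding norms of the factors. Some factor has a slot in this group, and it has a left slot outside the group. So the product tends to zero. The same holds for a nonempty set of left slots.

The map $J\otimes\mathrm{id}$ merges all left slots into one, through the bounded map $JI_p$. In any division of the new slots, the group without the merged slot consists of right slots only. This proves flatness. The other two cases follow in the same way.

Define $J_r$ on $\cK\otimes\cK'$ by
\[\omega J_r=\alpha'\sqrt{\alpha(1-\alpha)}\;J\otimes\mathrm{id}+\alpha\sqrt{\alpha'(1-\alpha')}\;\mathrm{id}\otimes J'+\sqrt{\kappa(1-\alpha)(1-\alpha')}\;J\otimes J' .\]
The three terms have orthogonal ranges, and their squared coefficients sum to $\kappa(1-\kappa)$. So $J_r$ is an isometry. Its range is orthogonal to $1$, $S^{(r)}$ and $\cK\otimes\cK'$. By (\ref{eq:P}) and $\Pi_r^2=\Pi_r$,
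\begin{equation}\label{eq:Pr}
\Pi_rU=\kappa U+\omega J_rU,\qquad \Pi_rJ_rU=\omega U+(1-\kappa)J_rU .
\end{equation}
These are the relations (\ref{eq:P}) with $\kappa$ in place of $\alpha$.

\paragraph{Identification of the limit.} We define a linear map $\iota_r$ on the polynomials in $\cH_1$, one round of generators at a time. It sends $1,S,\xi$ to $1,S^{(r)},\xi^{(r)}$. It sends a Wick product of generators to the bracket of their images. For a seed $u$, it sends $Ju$ to $J_r\iota_ru$. Note that $\E\,\iota_ru=\E u$ for every polynomial $u$.

Suppose the generators treated so far have flat images whose covariances converge to those of independent standard normals. Then (\ref{eq:wick}) gives
\[(\iota_ru)(\iota_rv)=\iota_r(uv)+o(1)\]
for all polynomials $u,v$ in them. In particular, inner products are preserved in the limit. The images of the next generators are flat by the preceding claim. They have the required covariances because $J_r$ is an isometry with range orthogonal to $S^{(r)}$ and $\xi^{(r)}$. So the induction continues.

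By (\ref{eq:Pr}), we also have $\Pi_r\iota_r=\iota_r\sP_\kappa$. Induction on words now gives
\[F^{(r)}=\iota_rF+o(1),\]
which proves the limit of $T_1$. The operator $\sQ_\alpha\otimes\sQ_{\alpha'}$ fixes $1$ and $S^{(r)}$. On the images of the seeds $u$ and the generators $Ju$, it equals $\Pi_r/((1-\alpha)(1-\alpha'))$. This gives the limit of $T_2$.

Finally, $\iota_r(F-b)$ is a combination of nonempty brackets. Dividing their slots into left and right shows that its operator norm tends to zero. Its Hilbert--Schmidt norm is bounded, so $T_4(F^{(r)}-b)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}
We work in $\cH_1$. Write $\sP=\sP_\kappa$, let $\cL$ be its range, and let $\cC=\{Y:\ell(Y,y)=0\text{ a.s.}\}$. Clipping is the nearest-point map onto the closed convex set $\cC$.

By (\ref{eq:P}), every $Z\in\cL$ has the form
\begin{equation}\label{eq:range}
Z=b+\rho S+\tau\sqrt{1-\kappa}\,\big(\sqrt\kappa\,u+\sqrt{1-\kappa}\,Ju\big),\qquad u\in\cK,\quad\|u\|=1,\quad\tau\ge0 .
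\end{equation}
For $Z_k$ the parameters are $(b_k,\rho_k,\tau_k)$. The distance from $Z$ to $b+\rho S+\tau Ju$ is $\tau\sqrt\kappa$, and $Ju$ is a standard normal variable independent of $(S,\xi)$. Hence
\begin{equation}\label{eq:lower}
\|\ell(Z,y)\|\ge\Psi(b,\rho,\tau),\qquad \|[yZ]_-\|\ge\Psi_0(b,\rho,\tau),
\end{equation}
where $\Psi_0(b,\rho,\tau)=\|[y(b+\rho S+\tau G)]_-\|-\tau\sqrt\kappa$. Note that $\Psi_0\le\Psi$.

\paragraph{Part (a).} Choose $b,\rho$ with $\kappa_1=\E[y(b+\rho S+G)]_-^2<\kappa$. The residual $R=\clip(Z_k,y)-Z_k$ satisfies $R=y|R|$. Write
\[R-\sP R=\lambda(\sqrt{1-\kappa}\,u-\sqrt\kappa\,Ju),\]
where $u\in\cK$ is a unit vector and $\lambda=\|R-\sP R\|\ge\|R\|-\|\sP R\|$. Taking the inner product with $W=b+\rho S+Ju$ gives
\[\lambda\sqrt\kappa=-\E[RW]+\E[(\sP R)W]\le\sqrt{\kappa_1}\,\|R\|+\sqrt{1+b^2+\rho^2}\,\|\sP R\| .\]
So $\|\sP R\|^2\ge c\|R\|^2$ for some $c\in(0,1)$ independent of $k$. Since $Z_{k+1}=Z_k+\sP R$ and $Z_k+R\in\cC$,
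\[L_{k+1}\le\|R-\sP R\|^2\le(1-c)L_k .\]
Also $L_0\le1$. The step lengths $\|\sP R\|\le\sqrt{L_k}$ are summable, so $Z_k$ converges in $L^2$. By (\ref{eq:lower}), its limit has $\Psi\le0$.

\paragraph{Part (b): the scalar problem.} For $\tau>0$ we have $\Psi_0\ge\tau(\sqrt{\kappa_c}-\sqrt\kappa)>0$. Suppose $\Psi_0(b,\rho,0)=0$ with $(b,\rho)\ne0$. Then $y(b+\rho S)>0$ almost surely on $\{y\neq0\}$, and scaling $(b,\rho)$ gives $\kappa_c=0$, a contradiction. So the continuous, positively homogeneous function $\Psi_0$ is positive away from the origin. Also $\Psi(0)>0$, because $\kappa_c>0$ forces $\Pr(y\ne0)>0$. Thus $\Psi$ is coercive and has a positive minimum.

At a minimizer, put $W=b+\rho S+\tau G$, $R=\clip(W,y)-W$ and $p=\Pr(R\ne0)$. At $\tau=0$ the derivative of $\Psi$ in $\tau$ equals $-\sqrt\kappa$, so $\tau>0$. Stationarity and Gaussian integration by parts give
\begin{equation}\label{eq:stat}
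\E R=\E RS=0,\qquad \sqrt\kappa\,\|R\|=-\E RG=\tau p .
\end{equation}
Consequently $\Psi_*=\tau(p-\kappa)/\sqrt\kappa$, and hence $p>\kappa$.

Let $\tilde W$ come from another minimizer. Convexity and the equality case of the triangle inequality give $\ell(W,y)=\lambda\ell(\tilde W,y)$ for some $\lambda>0$. Since $\E R=0$ and $R\neq0$, both labels occur with positive probability on $\{R\ne0\}$. An affine function of $(S,G)$ that vanishes with positive probability is identically zero. So $1-W=\lambda(1-\tilde W)$ and $1+W=\lambda(1+\tilde W)$. It follows that $W=\tilde W$, and the minimizer is unique.

\paragraph{Part (b): the bound is attained.} Let $G$ be any unit vector in $J\cK$, define $W$ and $R$ from it as above, and put
\[u(G)=\frac{\sqrt\kappa\,G+R/\|R\|}{\sqrt{1-\kappa}} .\]
By (\ref{eq:stat}), this is a unit vector orthogonal to $1,S,G$. As it is a function of $(S,\xi,G)$, it lies in $\cK$. Its derivative in $G$ is $\sqrt{\kappa/(1-\kappa)}\,(1-1_{\{R\ne0\}}/p)$, whose second moment is
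\[\theta=\frac{\kappa(1-p)}{p(1-\kappa)}<1 .\]
Expand $u(G)$ in Hermite polynomials of $G$, and let $w_j$ be the squared norm of the part of degree $j$. Then $\sum_jjw_j=\theta$. For unit vectors $G,\tilde G\in J\cK$ with correlation $\eta$,
\[\|u(G)-u(\tilde G)\|^2=2\sum_jw_j(1-\eta^j)\le2\theta(1-\eta)=\theta\|G-\tilde G\|^2 .\]
Thus $G\mapsto Ju(G)$ is a contraction of the unit sphere of $J\cK$, and it has a fixed point. For that $G$, formula (\ref{eq:range}) with $u=u(G)$ gives
\[Z^\circ=W+\tau\sqrt\kappa\,R/\|R\|\in\cL .\]
Its distance to $W+R\in\cC$ is $\|R\|-\tau\sqrt\kappa=\Psi_*$.

Iteration (\ref{eq:abs}) is gradient descent with unit step on $\cL$ for $f(Z)=\frac12\|\ell(Z,y)\|^2$. This function is convex and has a $1$-Lipschitz gradient. So $f(Z_k)$ is nonincreasing, and for every $Z\in\cL$,
\[2f(Z_{k+1})\le2f(Z)+\|Z_k-Z\|^2-\|Z_{k+1}-Z\|^2 .\]
Summing gives
\begin{equation}\label{eq:gd}
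L_k\le\|\ell(Z,y)\|^2+\|Z\|^2/k .
\end{equation}
With $Z=Z^\circ$ and (\ref{eq:lower}), we obtain
\[\Psi_*^2\le\Psi(b_k,\rho_k,\tau_k)^2\le L_k\le\Psi_*^2+C/k.\]
Coercivity and uniqueness give the convergence of the triple.

\paragraph{Part (c).} We must exclude minimizers of very large norm in the finite problem. We use Kashin's theorem~\cite{kashin,szarek} in the following form. For each $\beta<1$ there is $c>0$ such that an $m\times d$ standard Gaussian matrix $H$ with $d\le\beta m$ satisfies $\|Hz\|_1\ge cm\|z\|_2$ for all $z$, with probability tending to one. All bounds on the finite problem below hold with probability tending to one.

Fix an integer $j$ with $1-1/j>\alpha$, and divide the $n$ coordinates into blocks of size $j$, ignoring a remainder. Let $D$ have $j-1$ orthonormal rows supported on each block and orthogonal to $\one$. Then $DX^\top$ is standard Gaussian. For $v=z_0\one+X^\top z$, we get
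\[cn\|z\|_2\le\|Dv\|_1\le\sqrt j\,\|v\|_1,\qquad n|z_0|\le\|v\|_1+Cn\|z\|_2 .\]
So $\|v\|_1\ge c\sqrt n\|v\|_2$ on the range of $A$, and likewise on the range of $B$.

Let $\hat Z=AMB^\top$ have rows $z_i$, and let $g\sim N(0,I_{n'})$. Apply the two bounds to the rows and to $\hat Zg$. With constants that change from step to step,
\[\sum_{i,j}|\hat Z_{ij}|\ge c\sqrt{n'}\sum_i\|z_i\|_2\ge c\sqrt{n'}\,\E_g\|\hat Zg\|_1\ge c\sqrt{nn'}\,\E_g\|\hat Zg\|_2\ge c_0\sqrt{nn'}\,\|\hat Z\|_F .\]
That is, $\av|\hat Z|\ge c_0\|\hat Z\|_{\av}$ for every $M$.

Next, the distance from $\cC$ to $\cL^\perp$ is zero. Otherwise a separating hyperplane would give a nonzero $Z\in\cL$ with $yZ\ge0$, contrary to (\ref{eq:lower}) and the positivity of $\Psi_0$. Put $\e=c_0/8$. Choose $Y\in\cC$ with $\|\sP Y\|<\e$, and a polynomial $q$ with $\|q-Y\|<\e$. By (\ref{eq:weak}) and (\ref{eq:comm}), the matrix $\hat Y=\clip(\hat q,y)$ satisfies $\|\Pi\hat Y\|_{\av}\le4\e$ and $\|\hat Y\|_{\av}\le C$.

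All pairs are labelled, so $y_{ij}\hat Y_{ij}\ge1$ for all $i,j$. For every $\hat Z=AMB^\top$, it follows that
\begin{align*}
c_0\|\hat Z\|_{\av}\le\av|\hat Z|&\le\av(\hat Y\circ\hat Z)+(C+1)\big\|[y\circ\hat Z]_-\big\|_{\av}\\
&\le4\e\|\hat Z\|_{\av}+(C+1)\sqrt{L(M)} .
\end{align*}
Hence $\|\hat Z\|_{\av}\le C'\sqrt{L(M)}$. Since $L(0)=1$, a minimizer exists and has $\|\hat Z\|_{\av}\le C'$. The derivation of (\ref{eq:gd}) applies to Alg.~\ref{alg:1} as well, and gives $0\le L(M_k)-\min_ML(M)\le C'^2/k$ for all $k\geq1$. Letting $d\to\infty$ and then $k\to\infty$ proves $\min_ML(M)\to\Psi_*^2$. \qed

\section{Conclusions}
For two independent Gaussian samples and a true similarity of diverging stable rank, we have obtained the exact learning curve of adaptive regression. All pairs together train like independent observations, and reusing the examples costs only the factor $\gamma$ on new data. For noiseless labels, updating the targets squares the order of the ranking error and reaches the optimal order for the angle.

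Several questions remain. Our statements about ranking take the dimension to infinity before the number of iterations. Above the threshold, we prove that the loss vanishes in that order of limits, not that every constraint is eventually met. The case $\kappa=\kappa_c$ is not covered by Theorem~\ref{thm:limit}. We also do not treat non-Gaussian features, a single sample used on both sides, or the rank-constrained variant of~\cite{qian}.

\begin{thebibliography}{99}
\bibitem{barnfield} N. Barnfield, J. Kim, E. Nichani, J. D. Lee and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.
\bibitem{blm} M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.}, 2015.
\bibitem{bolthausen} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
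\bibitem{candes} E. J. Cand\`es and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.}, 2020.
\bibitem{cao} Q. Cao, Z.-C. Guo and Y. Ying. Generalization bounds for metric and similarity learning. \emph{Machine Learning}, 2016.
\bibitem{oasis} G. Chechik, V. Sharma, U. Shalit and S. Bengio. Large scale online learning of image similarity through ranking. \emph{JMLR}, 2010.
\bibitem{clv} S. Cl\'emen\c{c}on, G. Lugosi and N. Vayatis. Ranking and empirical minimization of $U$-statistics. \emph{Ann. Statist.}, 2008.
\bibitem{davy} L. Davy, S. Cl\'emen\c{c}on and C. Laclau. Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345, 2026.
\bibitem{donoho} D. Donoho and A. Montanari. High dimensional robust M-estimation: Asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields}, 2016.
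\bibitem{dudeja} R. Dudeja, Y. M. Lu and S. Sen. Universality of approximate message passing with semirandom matrices. \emph{Ann. Probab.}, 2023.
\bibitem{farrell} B. Farrell and R. R. Nadakuditi. Local spectrum of truncations of Kronecker products of Haar distributed unitary matrices. \emph{Random Matrices Theory Appl.}, 2015.
\bibitem{ho} Y.-C. Ho and R. L. Kashyap. An algorithm for linear inequalities and its applications. \emph{IEEE Trans. Electronic Computers}, 1965.
\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{jones} C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. \emph{ICALP}, 2025.
\bibitem{kashin} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 1977.
\bibitem{kunisky} D. Kunisky. Generic MANOVA limit theorems for products of projections. arXiv:2301.09543, 2023.
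\bibitem{livni} R. Livni and Y. Mansour. Graph-based discriminators: Sample complexity and expressiveness. \emph{NeurIPS}, 2019.
\bibitem{long} P. M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. \emph{IEEE Trans. Neural Networks}, 1995.
\bibitem{maillard} A. Maillard, E. Troiani, S. Martin, F. Krzakala and L. Zdeborov\'a. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. \emph{NeurIPS}, 2024.
\bibitem{np} D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.}, 2005.
\bibitem{pt} G. Peccati and C. A. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. \emph{S\'eminaire de Probabilit\'es XXXVIII}, 2005.
\bibitem{qian} Q. Qian, I. M. Baytas, R. Jin, A. Jain and S. Zhu. Similarity learning via adaptive regression and its application to image retrieval. arXiv preprint, 2015.
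\bibitem{vamp} S. Rangan, P. Schniter and A. K. Fletcher. Vector approximate message passing. \emph{IEEE Trans. Inform. Theory}, 2019.
\bibitem{szarek} S. J. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell^1_n$. \emph{Bull. Acad. Polon. Sci.}, 1978.
\bibitem{tah} C. Thrampoulidis, E. Abbasi and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory}, 2018.
\bibitem{vogel} R. Vogel, A. Bellet and S. Cl\'emen\c{c}on. A probabilistic theory of supervised similarity learning for pointwise ROC curve optimization. \emph{ICML}, 2018.
\bibitem{wang} T. Wang, X. Zhong and Z. Fan. Universality of approximate message passing algorithms and tensor networks. \emph{Ann. Appl. Probab.}, 2024.
\end{thebibliography}
\end{document}
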